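# The optimal sample exponent of Langevin dynamics with weight averaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wei, Damian and Lee (2026) showed that the time average of high-temperature Langevin dynamics recovers the planted direction in tensor PCA and single-index models of odd order $k$ from $n\gtrsim d^{(k+1)/2}$ samples. This is a factor $\sqrt d$ above the conjectured computational threshold $d^{k/2}$, and existing work closes the gap with a second stage of optimization. We determine how much of the gap the average can close alone when the loss may be chosen freely. The optimal exponent is $k/2+1/6$. In both models we construct a loss for which the same algorithm succeeds with $O(d^{k/2+1/6})$ samples. We then prove that no regular rotation-invariant loss attains a smaller exponent, at any polynomial running time and at inverse temperatures up to nearly $d^{(k+1)/4}$. For the original losses, the exponent $(k+1)/2$ is tight. The optimal loss removes the partial trace, which is the statistic that the original algorithm computes.

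## 1 Introduction

Tensor PCA (Montanari and Richard, 2014) and Gaussian single-index models are standard tests of whether gradient methods can find a hidden direction $\theta^\star\in S^{d-1}$. Their difficulty is governed by an integer $k$, which is the order of the tensor or the generative exponent of the link (Damian et al., 2024). Online SGD needs about $d^{k-1}$ samples, and a similar barrier appears for Langevin dynamics (Ben Arous et al., 2020, 2021). Partial traces and landscape smoothing bring this down to about $d^{k/2}$ (Hopkins et al., 2016; Anandkumar et al., 2017; Biroli et al., 2020; Damian et al., 2023). That rate is believed to be optimal in polynomial time.

Wei, Damian and Lee (2026) found that a Langevin trajectory reveals $\theta^\star$ without leaving the equator. For odd $k$ its time average tracks the partial trace, and so recovers $\theta^\star$ once $n\gtrsim d^{(k+1)/2}$. They reach $d^{k/2}$ by passing this average to online SGD. For tensor PCA, Das and Schramm (2026a,b) reach $d^{k/2}$ by restarting the chain from the average at a lower temperature. Khoury (2027) determines the optimal averaging time before such a restart when $k=3$. In all these works the average carries the linear response to the data, and another stage supplies the last factor of $\sqrt d$.

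We ask whether a better choice of loss or temperature makes that stage unnecessary. Smoothing, transforming the labels, changing the activation and normalizing the inputs are all changes of loss. We show that such changes can gain a factor $d^{1/3}$, and no larger power of $d$.

**Theorem 1 (Main theorem, informal).** *Let $k\ge3$ be odd. In both models there is a loss for which the averaged Langevin iterate recovers $\theta^\star$ from $n\gtrsim d^{k/2+1/6}$ samples. If $n\le d^{k/2+1/6-\delta}$, then for every admissible loss, every polynomial running time and every inverse temperature in the range (2) below, the normalized average is asymptotically orthogonal to $\theta^\star$.*

For $k=3$, the best rate for weight averaging is therefore $d^{5/3}$. It lies strictly between the previous rate $d^2$ and the computational threshold $d^{3/2}$.

## 2 Setup and Main Contributions

### 2.1 Notation

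Throughout, $k\ge3$ is a fixed odd integer and $d\to\infty$. The uniform measure on $S^{d-1}$ is $\mu$, and $\Pi_\ell$ is the projection onto spherical harmonics of degree $\ell$. The normalized Hermite polynomials are $h_j$. We set
$$\rho=\theta\cdot\theta^\star,\qquad \alpha=\max(1,\,n/d^{k/2}).$$
The symbols $\lesssim$ and $\asymp$ hide constants. We write $a\preceq b$ if $a\le e^{C\sqrt{\log d}}\,b$ for a constant $C$, so the hidden factor is $d^{o(1)}$. "With high probability" (w.h.p.) means with probability $1-o(1)$.

### 2.2 Setting

#### 2.2.1 Tensor PCA

We observe $\mathbf T=\theta^{\star\otimes k}+n^{-1/2}\mathbf Z$, where $\mathbf Z$ has i.i.d. $N(0,1)$ entries. Put $P(\theta)=\langle\mathbf T,\theta^{\otimes k}\rangle$.

**Definition 1.** A loss is *admissible* if $L_n=-\sum_\ell c_\ell\Pi_\ell P$ with deterministic $c_\ell\in[-1,1]$.

The *standard loss* has $c_\ell\equiv1$. Smoothing it by any rotation-invariant Markov kernel gives an admissible loss.

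#### 2.2.2 Single-Index Models

We observe $n$ independent pairs with $x_i\sim N(0,I_d)$ and $y_i=\sigma(\theta^\star\cdot x_i)+N(0,1)$. The link $\sigma$ is bounded and has generative exponent $k$. This means that $k$ is the least $j\ge1$ for which $\mathbb E[h_j(\theta^\star\cdot x)\mid y]$ is not identically zero. Write $r_i=\|x_i\|$ and $u_i=x_i/r_i$. Every rotation-invariant per-sample loss has the form
$$L_n(\theta)=\frac1n\sum_i\mathsf L(y_i,r_i,\sqrt d\,\theta\cdot u_i).$$

**Definition 2.** The loss is *admissible* if $|\partial_z^j\mathsf L(y,r,z)|\le C(1+|y|+r/\sqrt d)^C$ for $0\le j\le3$ and a fixed $C$.

The *standard loss* is the correlation loss $1-y\sigma(\theta\cdot x)$. When discussing it, we assume that $\sigma$ has three bounded derivatives and that its information exponent is also $k$.

In both models the loss may depend on $d$, $n$, $\sigma$ and the temperature.

### 2.3 The Learning Algorithm

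We study the algorithm of Wei et al. for odd $k$, unchanged. Start from $\theta_0\sim\mu$ and run
$$d\theta=\Big(-\frac{d-1}2\theta+\frac12\nabla H(\theta)\Big)dt+P_\theta^\perp dW_t,\qquad H=-2\epsilon L_n. \tag{1}$$
Here $\nabla$ is the spherical gradient and $P_\theta^\perp=I-\theta\theta^\top$. The output is the direction of $\hat\theta=\frac1T\int_0^T\theta_t\,dt$. The stationary law of (1) is $\pi_H\propto e^Hd\mu$.

### 2.4 Main Contributions

- We improve the sample complexity of a single averaged run from $d^{(k+1)/2}$ to $d^{k/2+1/6}$.
- We prove a lower bound with the same exponent over all admissible losses. It uses no complexity assumption.
- We show that the exponent of Wei et al. is tight for the standard losses, far beyond the temperatures they consider.

## 3 Main Results

We first describe the optimal losses. For tensor PCA take $L_n=-\Pi_kP$, which amounts to replacing $\mathbf T$ by its symmetric traceless part.

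For single-index models, fix a nonzero, even, smooth $\phi\ge0$ supported in $[-1,1]$. Let $p_d$ be the density of $\sqrt d\,\rho$ under $\mu$. Set $g=-c\,\phi^{(k)}/p_d$, where the constant $c>0$ is small enough that $|g|\le1$. Take
$$\mathsf L(y,r,z)=-\frac1\tau\log\big(1+\tau\,\mathcal T(y)g(z)\big),\qquad \tau=\frac{2\epsilon}n,\qquad \mathcal T(y)=\operatorname{sign}\mathbb E[h_k(\theta^\star\cdot x)\mid y].$$
Both losses are admissible when $\epsilon\le1$ and $n\ge4$.

**Theorem 2 (Upper bound).** *There is $C=C(k,\sigma)$ such that the following holds in both models, for the losses above and each fixed $\Delta\in(0,1)$. Suppose*
$$n\ge Cd^{k/2+1/6}/\Delta,\qquad 0<\epsilon\le1,\qquad T\ge d^{3k+1}/\epsilon^6.$$
*Then for large $d$, we have $\big\|\hat\theta/\|\hat\theta\|-\theta^\star\big\|\le\Delta$ with probability at least $1-\Delta$.*

**Theorem 3 (Lower bound).** *Fix $\delta\in(0,1/6)$ and $B\ge1$. In either model, suppose that $n\ge d$, $0<T\le d^B$ and*
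$$0\le\epsilon\le d^{1/4-\delta}\min(n,d^{k/2})^{1/2}. \tag{2}$$
*Let $p=3$ for an arbitrary admissible loss, and let $p=1$ for the standard loss. If $n\le d^{\,k/2+1/(2p)-\delta}$, then w.h.p.*
$$\frac{|\hat\theta\cdot\theta^\star|}{\|\hat\theta\|}\preceq\frac{\alpha^{p/2}}{d^{1/4}}\le d^{-\delta/2}.$$

For $n\ge d^{k/2}$, condition (2) reads $\epsilon\le d^{(k+1)/4-\delta}$. By comparison, Wei et al. take $\epsilon=o(d^{-(k-3)/2})$.

## 4 Overview of Proof Ideas

This section is informal. Complete proofs are in the appendices.

### 4.1 Ergodic Concentration

Near the equator, two copies of (1) driven by the same noise contract. Wei et al. use this coupling to compare (1) with Brownian motion. We use it to compare $\hat\theta$ with the stationary mean, which is parallel to $V=\int\theta e^Hd\mu$. In the lower bound we first switch off the signal away from the equator. We also show that stopping early adds only nearly isotropic noise.

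### 4.2 The Cubic Term

Suppose $H$ consists of harmonics of a single odd degree, and expand $V$ in powers of $H$. There is a small parameter $\nu$ such that the term of odd order $j$, when nonzero, has
$$\text{signal}\asymp(\alpha\nu)^{j/2}d^{-1/2},\qquad\text{noise}\asymp\nu^{j/2}d^{-1/4}.$$
That term points towards $\theta^\star$ once $\alpha\gg d^{1/(2j)}$. Higher orders thus need fewer samples, but the lowest nonzero order dominates the sum.

The linear term is the partial trace. Deleting the degree-one harmonics removes it and exposes the cubic term, which gives $\alpha\asymp d^{1/6}$. For the traceless tensor, the cubic term is a multiple of a contraction of three copies along a triangle. This is a graph moment in the sense of Kunisky et al. (2024).

### 4.3 General Losses

The cubic term cannot be removed in turn. Products of Gegenbauer polynomials have nonnegative integrals, so contributions to the noise never cancel. Every odd degree that carries signal also produces cubic noise, and even degrees carry too little signal to help. We use these facts to show that $V$ is close, in relative error, to its value on data with no planted direction.

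Several tools come from earlier work. The harmonic description of single-index models, including the coefficient bounds in Lemma 6, is due to Joshi et al. (2025). Das and Schramm (2026b) and Khoury (2027) also compare with a signal-free system, in order to analyze restarts and confinement. Second-moment expansions at high temperature go back to Aizenman et al. (1987).

## 5 Discussion

In the range (2), no admissible loss lets the averaged iterate reach $d^{k/2}$. Theorem 3 concerns one run at a fixed temperature. It does not restrict restarts or other statistics of the path, such as its second moment.

The endpoint $\epsilon=d^{(k+1)/4}$ is where our bound on the population potential becomes of order one at $|\rho|\asymp d^{-1/2}$. At much lower temperatures we expect that a suitable loss can move the iterate itself off the equator. We prove nothing in that regime. We have also not optimized the running time in Theorem 2.

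## Appendix A. Preliminaries

We regard functions of $\rho$ as functions on the sphere. Unmarked integrals and the norms $\|\cdot\|_2,\|\cdot\|_4$ refer to $\mu$. Put $[\rho]=|\rho|+d^{-1/2}$. Since $\sqrt d\rho$ is subgaussian,
$$\int[\rho]^j\asymp d^{-j/2},\qquad \int e^{C\sqrt d[\rho]}=O(1),\qquad \mu(|\rho|>d^{-1/4})\le e^{-c\sqrt d}.$$

Let $N_\ell$ be the dimension of the harmonics of degree $\ell$. It is increasing in $\ell$, and $N_\ell\asymp d^\ell$ for fixed $\ell$. Let $Q_\ell$ be the Gegenbauer polynomial with $Q_\ell(1)=1$. The functions $q_\ell=\sqrt{N_\ell}Q_\ell$ are orthonormal, and $q_1=\sqrt d\rho$.

By the Funk–Hecke formula, a kernel $K(\theta\cdot\theta')$ acts on harmonics of degree $m$ with eigenvalue $\int KQ_m$. This eigenvalue is at most $\|K\|_2N_m^{-1/2}$ in absolute value. In particular,
$$\int q_\ell(\theta\cdot u)\,q_m(\theta'\cdot u)\,d\mu(u)=\mathbf 1_{\ell=m}\,Q_\ell(\theta\cdot\theta').$$

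Call a list of degrees *balanced* if its sum is even and no entry exceeds the sum of the others.

**Lemma 1.** *For a fixed list, $\int\prod_iq_{\ell_i}$ is zero if the list is unbalanced. It is positive and of order one if the list is balanced.*

*Proof.* The first claim follows from parity and orthogonality. In general the integral tends to $\mathbb E\prod_ih_{\ell_i}(z)$ with $z\sim N(0,1)$. By Wick's formula, this is a positive multiple of the number of perfect matchings of groups of sizes $\ell_i$ with no edge inside a group. For a balanced list such a matching exists: repeatedly match elements of the two largest remaining groups. ∎

**Lemma 2.** *Fix $j$. Uniformly in $\ell\ge j$, we have $|Q_\ell(\rho)|\lesssim[\rho]^j$. For $|\rho|\le1/2$ and $i\le2$, we also have $\sum_{\ell\ge j}|Q_\ell^{(i)}(\rho)|\lesssim[\rho]^{j-i}$.*

*Proof.* Laplace's formula gives $Q_\ell(\rho)=\mathbb E\zeta^\ell$ with $\zeta=\rho+\mathrm i\sqrt{1-\rho^2}\,\omega$, where $\omega$ is a coordinate of a uniform point of $S^{d-2}$. Here $|\zeta|\le1$ and $\mathbb E|\zeta|^j\lesssim[\rho]^j$, which proves the first claim.

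For $|\rho|\le1/2$, differentiation gives $|Q_\ell^{(i)}|\lesssim(1+\ell)^2\,\mathbb E|\zeta|^{(\ell-i)_+}$. The sum is therefore $\lesssim\mathbb E\big[|\zeta|^{(j-i)_+}(1-|\zeta|)^{-3}\big]$. Now use Cauchy–Schwarz, the identity $1-|\zeta|^2=(1-\rho^2)(1-\omega^2)$, and $\mathbb E(1-\omega^2)^{-6}=O(1)$. ∎

**Lemma 3 (Carbery and Wright, 2001).** *If $F$ is a nonzero polynomial of degree at most $j$ in any number of independent standard Gaussians, then $\Pr(|F|\le\eta\,\mathbb E|F|)\le Cj\eta^{1/j}$, where $C$ is universal.*

We also use the Hoeffding decomposition. For independent samples, let $\mathbb E_i$ integrate out sample $i$, and put $\Delta_A=\prod_{i\in A}(I-\mathbb E_i)$. Suppose $Y_A$ depends only on the samples in $A$. Then the $\Delta_AY_A$ are orthogonal, and each $\Delta_A$ is an $L^2$ contraction. Hence
$$\mathbb E\Big\|\sum_A\Delta_AY_A\Big\|^2\le\sum_A\mathbb E\|Y_A\|^2. \tag{3}$$

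## Appendix B. Ergodic Concentration

Call $H$ *flat* if $\nabla H$, as a map into $\mathbb R^d$, has supremum norm and Lipschitz constant at most $d^{3/4}/10$. Since $\nabla H$ is $P_\theta^\perp$ times the Euclidean gradient, it suffices to have an extension to the unit ball whose gradient and Hessian are $o(d^{3/4})$.

**Lemma 4.** *Let $H$ be flat, let $\bar\theta$ be the mean of $\pi_H$, and let $e$ be a fixed unit vector. Put $\omega_T=(1+dT)^{-1/2}$.*

*(a) For all $T$, we have $\mathbb E\|\hat\theta-\bar\theta\|^2\le32/(dT)$.*

*(b) We have $\pi_H(|e\cdot\theta|>d^{-1/4})\le e^{-c\sqrt d}$. If $T\le d^B$, then w.h.p. $\sup_{t\le T}|e\cdot\theta_t|<d^{-1/4}$.*

*(c) If $T\le d^B$, then w.h.p. $\|\hat\theta\|\succeq\|\bar\theta\|+\omega_T$ and $|e\cdot(\hat\theta-\bar\theta)|\preceq d^{-1/4}\omega_T$.*

*Proof.* (a) Drive two copies of (1) with the same noise. We have $\|P_\theta^\perp-P_{\theta'}^\perp\|_F^2\le2\|\theta-\theta'\|^2$. By Itô's formula, the drift of $\|\theta_t-\theta_t'\|^2$ is at most $-(d-3-d^{3/4})\|\theta_t-\theta'_t\|^2$. Hence $\mathbb E\|\theta_t-\theta_t'\|\le2e^{-dt/4}$.

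Let $F$ be vector valued and $1$-Lipschitz with $\pi_HF=0$. Then $\|F\|\le2$, and $\|\mathbb E[F(\theta_t)\mid\theta_s]\|\le2e^{-d(t-s)/4}$ for $s<t$. Expanding the square gives
$$\mathbb E\Big\|\frac1T\int_0^TF(\theta_t)\,dt\Big\|^2\le\frac{32}{dT}. \tag{4}$$
Take $F=\theta-\bar\theta$.

(b) With $d'=(d-1)/2$,
$$e\cdot\theta_t=e^{-d't}\,e\cdot\theta_0+\frac12\int_0^te^{-d'(t-s)}e\cdot\nabla H\,ds+\int_0^te^{-d'(t-s)}e^\top P_{\theta_s}^\perp dW_s. \tag{5}$$
The middle term is at most $d^{-1/4}/9$ in absolute value. The other two are $O(d^{-1/2})$-subgaussian. So $\Pr(|e\cdot\theta_t|>d^{-1/4}/2)\le e^{-c\sqrt d}$ for every $t$, and letting $t\to\infty$ gives the bound on $\pi_H$.

For the supremum, take a union bound over a grid of mesh $d^{-2}$. Between grid points the drift moves $e\cdot\theta_t$ by at most $1/d$. The martingale part moves it by more than $d^{-1/4}/4$ with probability at most $e^{-cd^{3/2}}$.

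(c) Suppose first that $dT\le\log d$. Averaging (5) in time with $e=\theta_0$ gives $\theta_0\cdot\hat\theta\gtrsim1/\log d$ w.h.p. This proves the first claim, and (b) proves the second.

Now suppose $dT>\log d$. Stationarity gives $d'\bar\theta=\frac12\pi_H\nabla H$. Integrating (1) then yields
$$d'T(\hat\theta-\bar\theta)=W_T+\theta_0-\theta_T+\mathcal E,\qquad \mathcal E=\frac12\int_0^T(\nabla H-\pi_H\nabla H)\,dt-\int_0^T\theta_t\theta_t^\top dW_t.$$
By (4) and the Itô isometry, $\mathbb E\|\mathcal E\|^2\lesssim d^{-1/2}\cdot dT$. Gaussian concentration gives $\|d'T\bar\theta+W_T\|\ge\frac12(d'T\|\bar\theta\|+\sqrt{dT})$ w.h.p. The remaining terms are $o(\sqrt{dT})$ w.h.p., so the first claim follows. For the second, take the inner product with $e$, and use (b) and $|e\cdot W_T|\preceq\sqrt T$. ∎

Fix an even smooth cutoff $\chi=\chi_0(d^{1/4}\rho)\in[0,1]$ that equals $1$ for $|\rho|\le d^{-1/4}$ and $0$ for $|\rho|\ge2d^{-1/4}$. If coefficients $A_\ell$ satisfy
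$$|A_\ell|\preceq d^{\,1/4-\delta+\min(\ell,k)/4}\quad\text{uniformly in }\ell\ge1, \tag{6}$$
then Lemma 2 gives, for $|\rho|\le2d^{-1/4}$ and $i\le2$,
$$\sum_\ell|A_\ell Q_\ell(\rho)|\preceq d^{1/2-\delta}[\rho],\qquad \sum_\ell|A_\ell Q_\ell^{(i)}(\rho)|\preceq d^{(1+i)/4-\delta}. \tag{7}$$

**Lemma 5 (Reduction to a stationary mean).** *Suppose that, up to an additive constant, $H=G+\bar H$ with $\bar H=\sum_{\ell\ge1}A_\ell Q_\ell(\rho)$ satisfying (6). Suppose also that $G$ extends to the unit ball with gradient and Hessian $\preceq d^{3/4-\delta}$. Then $\tilde H=G+\chi\bar H$ is flat. If $\bar\theta$ is the mean of $\pi_{\tilde H}$ and $T\le d^B$, then w.h.p.*
$$\frac{|\theta^\star\cdot\hat\theta|}{\|\hat\theta\|}\preceq d^{-1/4}+\frac{|\theta^\star\cdot\bar\theta|}{\|\bar\theta\|+d^{-B-1}}.$$

*Proof.* By (7), the first two derivatives of $\chi\bar H$ are $\preceq d^{3/4-\delta}$, so $\tilde H$ is flat. By Lemma 4(b), the dynamics for $\tilde H$ stays in $\{|\rho|<d^{-1/4}\}$ w.h.p. On this event it coincides with the dynamics for $H$. Apply Lemma 4(c) with $e=\theta^\star$. ∎

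For Theorem 3 it therefore suffices to verify the hypotheses of Lemma 5 and to prove that, w.h.p.,
$$|\theta^\star\cdot\bar\theta|\preceq\alpha^{p/2}d^{-1/4}\|\bar\theta\|+d^{-B-2}. \tag{8}$$

## Appendix C. Proof of the Upper Bound

In each model we define $V=Z\bar\theta$, where $\bar\theta$ is the mean of $\pi_H$ and $0<Z=O(1)$ w.h.p. We show that
$$\mathbb EV=\int\theta F_0,\qquad \mathbb E\|V-\mathbb EV\|^2\le\sum_{j\ge1}\frac{(4\epsilon^2/n)^j}{j!}\iint(\theta\cdot\theta')\,F_j(\theta)F_j(\theta')\,\Gamma(\theta\cdot\theta')^j. \tag{9}$$
The functions in (9) will have the following properties.

- $F_j=1+\sum_{m\ge1}b_{jm}\,a(\rho)^m$, with $0\le b_{jm}\le(2\epsilon)^m/m!$ and $b_{03}\asymp\epsilon^3$.
- Both $a$ and $\Gamma$ are combinations of the $Q_\ell$ with odd $\ell\ge k$, and the absolute values of their coefficients sum to at most one.
- The coefficient $a_k$ of $Q_k$ in $a$ is positive and of order one.

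**Tensor PCA.** Write $\rho^k=\sum_\ell\beta_\ell Q_\ell$, where $\ell\le k$ is odd. Then $\beta_\ell=\sqrt{N_\ell}\int\rho^kq_\ell\asymp d^{(\ell-k)/2}$ and $\sum_\ell\beta_\ell=1$. For an admissible loss, $H=\bar H+G$, where $G$ is a centered Gaussian field and
$$\bar H=2\epsilon\sum_\ell c_\ell\beta_\ell Q_\ell(\rho),\qquad \mathbb E\,G(\theta)G(\theta')=\frac{4\epsilon^2}n\sum_\ell c_\ell^2\beta_\ell Q_\ell(\theta\cdot\theta'). \tag{10}$$

We can write $G=2\epsilon n^{-1/2}\langle\mathcal C\mathbf Z,\theta^{\otimes k}\rangle$. Here $\mathcal C$ symmetrizes a tensor and multiplies its mutually orthogonal harmonic components by the $c_\ell$. Thus $\mathcal C$ is a Frobenius contraction, and a net argument bounds the injective norm of $\mathcal C\mathbf Z$ by $O(\sqrt d)$ w.h.p. On this event,
$$G\text{ and its first two derivatives are }O(\epsilon\sqrt{d/n})\text{ on the unit ball.} \tag{11}$$

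For our loss, $H$ is therefore flat and bounded w.h.p. Let $Z=\int e^{H-2\epsilon^2\beta_k/n}$. The Gaussian moment generating function gives (9) with $a=\Gamma=\beta_kQ_k$ and $F_j=e^{2\epsilon a}$.

**Single-index models.** The function $g$ is odd. For every polynomial $R$, integration by parts gives $\int gR\,p_d\,dz=c\int\phi R^{(k)}dz$. So $g(\sqrt d\rho)=\sum_\ell g_\ell q_\ell(\rho)$ involves only odd $\ell\ge k$, and $g_k\asymp1$ is positive.

We have $e^H=\prod_i\big(1+\tau\mathcal T(y_i)g(\sqrt d\,\theta\cdot u_i)\big)$, so $Z=\int e^H\le e^2$. The gradient of $H$ is $O(\sqrt d)$. Its Hessian is $O(\tau\|\sum_i d\,u_iu_i^\top\|)=O(1)$ w.h.p. Hence $H$ is flat w.h.p.

By Funk–Hecke,
$$a(\rho):=\mathbb E\big[\mathcal T(y)g(\sqrt d\,\theta\cdot u)\big]=\sum_\ell g_\ell\,\mathbb E[\mathcal T(y)q_\ell(\theta^\star\cdot u)]\,Q_\ell(\rho).$$
The coefficients have absolute sum at most one, by Cauchy–Schwarz and Bessel's inequality. Also $a_k/g_k\to\mathbb E[\mathcal T(y)h_k(\theta^\star\cdot x)]>0$.

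Put $F_j=(1+\tau a)^{n-j}$ for $j\le n$; terms with $j>n$ are absent. The Hoeffding decomposition of $V$ is
$$V=\sum_A\Delta_A\int\theta F_{|A|}\prod_{i\in A}\tau\mathcal T(y_i)g(\sqrt d\,\theta\cdot u_i).$$
Apply (3) to the terms with $A\ne\emptyset$, using $|\mathcal T|\le1$ and the fact that the $u_i$ are independent and uniform. This gives (9) with $\Gamma=\sum_\ell g_\ell^2Q_\ell$.

**The mean.** By Lemma 2, $|a|,|\Gamma|\lesssim[\rho]^k$ and $a=a_kQ_k+O([\rho]^{k+2})$. We have $\int\rho a=0$, and even powers of $a$ contribute nothing to $\int\rho F_j$. The list $(1,k,k,k)$ is balanced, so Lemma 1 gives $\int\rho a^3\asymp d^{-(3k+1)/2}$. Higher powers contribute $O(\epsilon^5d^{-(5k+1)/2})$.

Put $M=\epsilon^3d^{-(3k+1)/2}$. Then $\mathbb EV$ is a positive multiple of $\theta^\star$ with norm $\asymp M$. Moreover $\|\int\theta F_j\|\lesssim M$ for every $j$.

**The variance.** Let $I_j$ be the double integral in (9).

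- For $j=1$, the kernel $\Gamma$ annihilates $\theta$ and the even function $\theta a$. Its eigenvalues are $O(d^{-k})$, and $\|F_1-1-b_{11}a\|_2\lesssim\epsilon^2d^{-k}$. So $I_1\lesssim\epsilon^4d^{-3k}$.
- For $j=2$, the kernel $\Gamma^2$ annihilates odd functions. Its eigenvalues are at most $1$ in degree zero and $O(d^{-k-1})$ in degrees at least two. Since $\|F_2-1\|_2\lesssim\epsilon d^{-k/2}$, we get $I_2\lesssim M^2+\epsilon^2d^{-2k-1}$.
- For $j=3$, the kernel $\Gamma^3$ annihilates constants, so $I_3\lesssim\|\Gamma^3\|_2\,d^{-1/2}\lesssim d^{-(3k+1)/2}$.
- For $j\ge4$, we have $I_j\lesssim\int\Gamma^4\lesssim d^{-2k}$, uniformly in $j$.

Summing these bounds gives
$$\frac{\mathbb E\|V-\mathbb EV\|^2}{\|\mathbb EV\|^2}\lesssim\frac dn+\frac{d^k}{n^2}+\frac{d^{(3k+1)/2}}{n^3}\le\frac{\Delta^3}{C^3}+o(1).$$
For large $C$, Chebyshev's inequality gives $\|V-\mathbb EV\|\le\frac\Delta8\|\mathbb EV\|$ except with probability $\Delta/2$. By Lemma 4(a) and the choice of $T$, we have $\|\hat\theta-\bar\theta\|=o(M)$ w.h.p. Hence $\|Z\hat\theta-\mathbb EV\|\le\frac\Delta4\|\mathbb EV\|$ with probability at least $1-\Delta$. Normalizing proves Theorem 2. ∎

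## Appendix D. Tensor PCA

We prove Theorem 3 for tensor PCA. Condition (2) gives
$$\epsilon\le d^{(k+1)/4-\delta},\qquad \alpha\epsilon^2/n\le d^{1/2-2\delta}. \tag{12}$$
Together with (10) and (11), this verifies the hypotheses of Lemma 5 w.h.p.

Write the covariance of $G$ as $K=\sum_\ell\nu_\ell q_\ell$, where $\nu_\ell=4\epsilon^2c_\ell^2\beta_\ell/(n\sqrt{N_\ell})$. Put $\nu=\sum_\ell\nu_\ell$ and $s^2=\alpha\nu$, so that $s\lesssim d^{-\delta}$. The coefficient of $q_\ell$ in $\bar H$ is $O(\sqrt{\alpha\nu_\ell})$.

Both $|K|$ and $|\chi\bar H|$ are at most $\sqrt d[\rho]$, by Lemma 2 and (7). For fixed $j$, Hölder's inequality then gives
$$\big\||K|^je^{|K|}\big\|_4\lesssim\nu^j,\qquad \big\||\bar H|^je^{|\chi\bar H|}\big\|_4\lesssim s^j.$$
These bounds control all Taylor remainders below.

Let $w=e^{G-K(1)/2}$ and $\Phi=e^{\chi\bar H}$, and set
$$Z=\int\Phi w,\qquad V=\int\theta\,\Phi w,\qquad V^0=\int\theta\,w.$$
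Then $\bar\theta=V/Z$ and $\mathbb E\,w(\theta)w(\theta')=e^{K(\theta\cdot\theta')}$. Since $\mathbb EZ\to1$ and $\operatorname{Var}Z\to0$, we have $Z\to1$ in probability.

**The signal-free vector.** Let $\kappa_m$ be the eigenvalues of the kernel $e^K$. Because $K$ is odd, we have $\kappa_0=O(1)$, $\kappa_m\lesssim\nu^2/d$ for even $m\ge2$, and $\kappa_m\lesssim\nu/d$ for odd $m\ge3$.

By Lemma 1, every term in the expansion of $\int q_1K^3$ is nonnegative, and the term $\nu_\ell^3$ has a coefficient of order one. Therefore
$$v^2:=\mathbb E\|V^0\|^2=\kappa_1=d^{-1/2}\Big(\nu_1+\tfrac16\int q_1K^3+O(\nu^5)\Big)\asymp d^{-1/2}(\nu_1+\nu^3).$$
The Wiener chaos of order $j$ in $V^0$ has second moment $\int\rho K^j/j!$. So orders one and three carry all but an $O(\nu^2)$ fraction of $v^2$. Lemma 3, applied to the squared norm of their sum, gives $\|V^0\|\ge v/\log d$ w.h.p. Rotation invariance gives $\mathbb E(\theta^\star\cdot V^0)^2=v^2/d$.

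**The effect of the signal.** With $\Psi=\theta(\Phi-1)$, we have $\mathbb E\|V-V^0\|^2=\sum_m\kappa_m\|\Pi_m\Psi\|_2^2$. The even part of $\Psi$ has norm $O(s)$, and its odd part has norm $O(s^2)$. Moreover,
$$\|\Pi_0\Psi\|_2=\Big|\int\rho\sinh(\chi\bar H)\Big|\lesssim d^{-1/2}(\sqrt{\alpha\nu_1}+s^3)+e^{-c\sqrt d}.$$
Consequently
$$\mathbb E\|V-V^0\|^2\lesssim\frac{\alpha\nu_1+\alpha^3\nu^3}d+s^4v^2+e^{-c\sqrt d}.$$
The same bound holds for the $\theta^\star$ component with $s^4v^2/d$ in place of $s^4v^2$. This is because the odd part of $\theta^\star\cdot\Psi$ has norm $O(s^2/\sqrt d)$.

The first term is $O(\alpha^3d^{-1/2}v^2)$ for every admissible loss. For the standard loss, all the $\nu_\ell$ are comparable and $\alpha\nu\le1$, so the first term is $O(\alpha d^{-1/2}v^2)$. In both cases $\alpha^pd^{-1/2}\le d^{-\delta}$. Hence, w.h.p.,
$$v\preceq\|V\|+e^{-c\sqrt d},\qquad |\theta^\star\cdot V|\preceq\alpha^{p/2}d^{-1/4}v+e^{-c\sqrt d}.$$
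This proves (8). ∎

## Appendix E. Single-Index Models

We prove Theorem 3 for single-index models. Put $\tau=2\epsilon/n$, so that $\alpha n\tau^2\lesssim d^{1/2-2\delta}$ by (12). Two large integer constants $J\ge3$ and $L\ge k$ are chosen in Section E.2.

### E.1 Conditioning on Labels and Norms

For a function $\psi$ with Hermite coefficients $\hat\psi_j$, let $\psi^{[\ell]}(r)=\int\psi(r\rho)q_\ell(\rho)$.

**Lemma 6.** *If $r$ is the norm of a standard Gaussian vector in $\mathbb R^d$, then*
$$\mathbb E\,\psi^{[\ell]}(r)^2=\sqrt{N_\ell}\sum_j\hat\psi_j^2\int\rho^jq_\ell.$$
*Suppose $\hat\psi_1=\dots=\hat\psi_{k-1}=0$ and $\ell\ge1$. Then this quantity is $\lesssim\sqrt{N_\ell}\,d^{-k_\ell/2}\operatorname{Var}\psi$, where $k_\ell=k$ for odd $\ell$ and $k_\ell=k+1$ for even $\ell$.*

*Proof.* The correlation $\mathbb E\,\psi(\theta\cdot x)\psi(\theta^\star\cdot x)$ equals both $\sum_j\hat\psi_j^2\rho^j$ and $\sum_\ell\mathbb E\,\psi^{[\ell]}(r)^2\,Q_\ell(\rho)$. Integrate against $q_\ell$ to obtain the identity. For the bound, only $j\ge k_\ell$ contribute, and $|\int\rho^jq_\ell|\le\|\rho^{k_\ell}\|_2$ for these $j$. ∎

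W.h.p. all $|y_i|\lesssim\sqrt{\log d}$ and all $r_i\le2\sqrt d$. Given such a label $y$, the law of $x$ has density $\psi_y(\theta^\star\cdot x)$ with respect to $N(0,I_d)$, where $\psi_y(z)\propto e^{-(y-\sigma(z))^2/2}$. Since $\sigma$ is bounded, $\psi_y\preceq1$ and $1/\psi_y\preceq1$. The Hermite coefficients of $\psi_y$ of orders $1,\dots,k-1$ vanish by assumption.

Given all the labels and norms, the $u_i$ are independent. Their densities with respect to $\mu$ depend only on $\theta^\star\cdot u_i$ and are bounded by some $D\preceq1$. Put
$$\xi_{i\ell}=\mathbb E[q_\ell(\theta^\star\cdot u_i)\mid y_i,r_i]=\psi_{y_i}^{[\ell]}(r_i)\big/\psi_{y_i}^{[0]}(r_i).$$
Parseval's identity, Lemma 6 and Markov's inequality give, w.h.p.,
$$\sum_\ell\xi_{i\ell}^2\le D\ \text{ for all }i,\qquad \sum_i\xi_{i\ell}^2\preceq n\sqrt{N_\ell}\,d^{-k_\ell/2}\ \text{ for }1\le\ell\le L. \tag{13}$$
Until Section E.5, we condition on labels and norms with these properties. We write $\mathbb E_0$ for expectation when the $u_i$ are independent and uniform.

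Now $H=\sum_i\varphi_i(\sqrt d\,\theta\cdot u_i)$, where the $\varphi_i$ are deterministic. They and their first three derivatives are $\preceq\tau$. We check the hypotheses of Lemma 5 with $G=H-\mathbb EH$.

Let $\varphi_{i\ell}$ be the coefficient of $q_\ell$ in $\varphi_i(\sqrt d\rho)$. By Funk–Hecke, $A_\ell=\sum_i\varphi_{i\ell}\xi_{i\ell}$. Cauchy–Schwarz and (13) give $|A_\ell|\preceq\epsilon\,d^{(\min(\ell,k)-k)/4}$, which implies (6).

For a unit vector $e$, the subgaussian norm of $\sqrt d\,e\cdot u_i$ is $\preceq1$. So the first and second derivatives of $G$ in direction $e$ are sums of independent centered terms with subexponential norm $\preceq\tau$. Apply Bernstein's inequality on a $1/4$-net for $e$ and a $d^{-C}$-net for $\theta$. The third derivative of $\varphi_i$ controls the error between net points. W.h.p. the gradient and Hessian of $G$ on the unit ball are then $\preceq\tau(\sqrt{nd}+d)\preceq d^{3/4-\delta}$, as required.

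Finally, we couple the data with a signal-free copy. Write $u_i=s_i\theta^\star+\sqrt{1-s_i^2}\,v_i$, where $v_i$ is uniform on the equator and independent of $s_i$. Define $u_i^0$ by replacing $s_i$ with an independent $s_i^0$ distributed as $\rho$ under $\mu$. The $u_i^0$ are independent and uniform.

### E.2 Reduction to a Polynomial

Normalize each Boltzmann factor as
$$\frac{e^{\varphi_i(\sqrt d\,\theta\cdot u_i)}}{\int e^{\varphi_i(\sqrt d\rho)}}=1+f_i(\theta),\qquad f_i(\theta)=\sum_{\ell\ge1}\lambda_{i\ell}\,q_\ell(\theta\cdot u_i).$$
The $\lambda_{i\ell}$ are deterministic, and $\sum_\ell\lambda_{i\ell}^2\preceq\tau^2$. As a function of $\sqrt d\,\theta\cdot u_i$, the factor $f_i$ has supremum norm and Lipschitz constant $\preceq\tau$.

A *pattern* $\mathbf a$ is a set of at most $J$ pairs $(i,\ell)$, with $1\le\ell\le L$ and distinct indices $i$. Its set of indices is its *support*. Define
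$$U_{\mathbf a}=\int\theta\prod_{(i,\ell)\in\mathbf a}\lambda_{i\ell}\,q_\ell(\theta\cdot u_i)\,d\mu(\theta),\qquad U=\sum_{\mathbf a}U_{\mathbf a}.$$

**Lemma 7.** *For suitable constants $J,L$, w.h.p. there is a scalar $Z=1+o(1)$ with $\|Z\bar\theta-U\|\le d^{-B-2}$.*

*Proof.* Let $\mathcal B=\{|\rho|\le d^{-1/4}\}$. For $z\in\mathbb C$, define
$$(Z(z),V(z))=\int_{\mathcal B}(1,\theta)\prod_i(1+zf_i).$$
By Lemma 4(b), $\bar\theta=V(1)/Z(1)+O(e^{-c\sqrt d})$ whenever $\tilde H$ is flat.

Take $\theta,\theta'\in\mathcal B$, with overlaps $\rho,\rho'$. We have $\mathbb Ef_i(\theta)=\sum_\ell\lambda_{i\ell}\xi_{i\ell}Q_\ell(\rho)$. The numbers $\sum_i|\lambda_{i\ell}\xi_{i\ell}|$ satisfy (6), so (7) gives
$$\sum_i|\mathbb Ef_i(\theta)|\preceq d^{1/2-\delta}[\rho].$$

Next, $|\mathbb E_0f_i(\theta)f_i(\theta')|=|\sum_\ell\lambda_{i\ell}^2Q_\ell(\theta\cdot\theta')|\preceq\tau^2[\theta\cdot\theta']$. The coupling satisfies
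$$\sqrt d\,\mathbb E|\theta\cdot(u_i-u_i^0)|\le\sqrt d\,\mathbb E\big(|\rho||s_i-s_i^0|+s_i^2+(s_i^0)^2\big)\preceq[\rho].$$
Writing $\Lambda=[\theta\cdot\theta']+[\rho]+[\rho']$, we obtain $\sum_i|\mathbb Ef_i(\theta)f_i(\theta')|\preceq d^{1/2-2\delta}\Lambda$.

For $|z|=d^{\delta/2}$, independence, the inequality $|1+x|\le e^{|x|}$ and Hölder's inequality now give
$$\mathbb E\big(|Z(z)|^2+\|V(z)\|^2\big)\le2\iint e^{\sqrt d\,\Lambda}=O(1).$$
By Parseval's identity on this circle, the coefficients of $z^j$ have second moment $O(d^{-\delta j})$. Thus $Z:=Z(1)\to1$ in probability. Discarding the powers above $z^J$ changes $V(1)$ by $O(d^{-\delta J/2})$ in $L^2$. Choose $J$ so that this is at most $d^{-B-3}$.

There remain $O(n^J)$ terms $\int_{\mathcal B}\theta\prod_{i\in A}f_i$. Replacing $\mathcal B$ by the whole sphere costs $O(n^Je^{-c\sqrt d})$. Under $\mathbb E_0$, the components of one such term with different degrees $(\ell_i)_{i\in A}$ are orthogonal. They have second moments
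$$\prod_i\lambda_{i\ell_i}^2\int\rho\prod_iQ_{\ell_i}\le N_{\max_i\ell_i}^{-1/2}\prod_i\lambda_{i\ell_i}^2.$$
The part with some degree above $L$ therefore has second moment at most $N_L^{-1/2}$ under $\mathbb E_0$, and at most $D^JN_L^{-1/2}$ under $\mathbb E$. Its total contribution is $\preceq n^Jd^{-L/4}$ in $L^2$. This is at most $d^{-B-3}$ for large $L$. Markov's inequality completes the proof. ∎

### E.3 Counting Patterns

Put $\nu_{i\ell}=\lambda_{i\ell}^2/\sqrt{N_\ell}$ and $\gamma_{i\ell}=\xi_{i\ell}^2/\sqrt{N_\ell}$. Let $\nu_{\mathbf a},\gamma_{\mathbf a},q_{\mathbf a}$ be the products of $\nu_{i\ell},\gamma_{i\ell},q_\ell$ over the pairs in $\mathbf a$.

Call $\mathbf a$ *live* if its list of degrees, with an extra $1$ appended, is balanced. Distinct $U_{\mathbf a}$ are orthogonal under $\mathbb E_0$, and $\mathbb E_0\|U_{\mathbf a}\|^2=d^{-1/2}\nu_{\mathbf a}\int q_1q_{\mathbf a}$. By Lemma 1, $U_{\mathbf a}$ vanishes identically unless $\mathbf a$ is live, and
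$$v^2:=\mathbb E_0\|U\|^2\asymp d^{-1/2}\Sigma,\qquad \Sigma:=\sum_{\mathbf a\text{ live}}\nu_{\mathbf a}.$$

Call a pair $(i,\ell)$ *active* if $\ell$ is odd and $\nu_{i\ell}$ is not one of the two largest of $\nu_{1\ell},\dots,\nu_{n\ell}$, with ties broken arbitrarily. Let $\nu_*$ be the sum of $\nu_{i\ell}$ over active pairs. From (12), (13) and $\alpha\le\sqrt d$,
$$\sum_{i,\ell}\nu_{i\ell}\preceq\frac{d^{-2\delta}}\alpha,\qquad \sum_{\text{active}}\gamma_{i\ell}\preceq\alpha,\qquad \sum_{\text{inactive}}\gamma_{i\ell}\preceq1. \tag{14}$$

The key inequality is
$$\nu_*^{\,p}\preceq\Sigma. \tag{15}$$
For $p=3$ it holds for every admissible loss. Indeed, for odd $\ell$, every pattern $\{(i_1,\ell),(i_2,\ell),(i_3,\ell)\}$ is live. The sum of $\nu_{i_1\ell}\nu_{i_2\ell}\nu_{i_3\ell}$ over ordered triples of distinct indices is at least the cube of the active mass in degree $\ell$, because each successive sum omits at most two terms. Summing over the boundedly many $\ell$ gives (15). Section E.5 proves (15) with $p=1$ for the standard loss.

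Define $S_{\mathbf a}=\sum_{\mathbf b}\sqrt{\nu_{\mathbf b}\gamma_{\mathbf b}}$, where the sum is over nonempty $\mathbf b$ such that $\mathbf a\sqcup\mathbf b$ is a live pattern.

**Lemma 8.** *We have $\max_{\mathbf a}S_{\mathbf a}\preceq d^{-\delta}$ and $\sum_{\mathbf a}\nu_{\mathbf a}S_{\mathbf a}^2\preceq\alpha^p\Sigma$.*

*Proof.* By (14) and Cauchy–Schwarz, $\sum_{i,\ell}\sqrt{\nu_{i\ell}\gamma_{i\ell}}\preceq d^{-\delta}$. This gives the first claim.

For the second, split $S_{\mathbf a}$ according to the number $j$ of active pairs in $\mathbf b$. The sum of $\gamma_{\mathbf b}$ over such $\mathbf b$ is $\preceq\alpha^j$. By Cauchy–Schwarz,
$$\sum_{\mathbf a}\nu_{\mathbf a}S_{\mathbf a}^2\preceq\sum_{j=0}^J\alpha^j\sum_{\substack{\mathbf a\sqcup\mathbf b\text{ live}\\ \mathbf b\text{ has }j\text{ active pairs}}}\nu_{\mathbf a}\nu_{\mathbf b}.$$
For $j\le p$, bound the inner sum by $2^J\Sigma$. For $j>p$, drop the requirement that $\mathbf a\sqcup\mathbf b$ be live. Since $\sum_{i,\ell}\nu_{i\ell}\le1$, the inner sum is $O(\nu_*^j)$. Finally $\alpha\nu_*\le1$, so $(\alpha\nu_*)^j\le(\alpha\nu_*)^p\preceq\alpha^p\Sigma$ by (15). ∎

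### E.4 Comparison with Signal-Free Data

Let $U^0$ be $U$ evaluated at $(u_i^0)$. We may assume $v>0$, since otherwise $U\equiv0$ and (8) follows from Lemma 7.

**Lemma 9.** *We have $\mathbb E\|U-U^0\|^2\preceq d^{-\delta}v^2$ and $\mathbb E(\theta^\star\cdot U)^2\preceq\alpha^pd^{-1/2}v^2$.*

*Proof.* Let $\mathbb E_i$ integrate out $(s_i,s_i^0,v_i)$, and let $\Delta_{\mathbf a}$ be $\Delta_A$ for the support $A$ of $\mathbf a$. Funk–Hecke gives
$$\mathbb E_i[\lambda_{i\ell}q_\ell(\theta\cdot u_i)]=\pm\sqrt{\nu_{i\ell}\gamma_{i\ell}}\,q_\ell(\rho).$$
Split each factor of each live term into this mean and its centered part. This gives $U=\tilde U+\mathcal R$, where $\tilde U=\sum_{\mathbf a}\Delta_{\mathbf a}U_{\mathbf a}$, $\mathcal R=\sum_{\mathbf a}\Delta_{\mathbf a}Y_{\mathbf a}$, and
$$Y_{\mathbf a}=\int F_{\mathbf a}(\theta)\prod_{(i,\ell)\in\mathbf a}\lambda_{i\ell}q_\ell(\theta\cdot u_i)\,d\mu(\theta),\qquad F_{\mathbf a}=\theta\sum_{\mathbf b}\pm\sqrt{\nu_{\mathbf b}\gamma_{\mathbf b}}\;q_{\mathbf b}(\rho).$$
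Here $\mathbf b$ ranges as in the definition of $S_{\mathbf a}$.

*The remainder $\mathcal R$.* Group patterns by support and apply (3). Then change measure on at most $J$ samples and use orthogonality under $\mathbb E_0$. This gives $\mathbb E\|\mathcal R\|^2\le D^J\sum_{\mathbf a}\mathbb E_0\|Y_{\mathbf a}\|^2$, and the same bound for the $\theta^\star$ component. By Funk–Hecke,
$$\mathbb E_0\|Y_{\mathbf a}\|^2=\nu_{\mathbf a}\sum_mN_m^{-1/2}\Big(\int q_mq_{\mathbf a}\Big)\|\Pi_mF_{\mathbf a}\|_2^2.$$
We have $\|F_{\mathbf a}\|_2\lesssim S_{\mathbf a}$ and $\|\theta^\star\cdot F_{\mathbf a}\|_2\lesssim S_{\mathbf a}/\sqrt d$. Also $|\int q_mq_{\mathbf a}|\le\|q_{\mathbf a}\|_2=O(1)$.

The vector $\Pi_0F_{\mathbf a}$ is parallel to $\theta^\star$, so the term $m=0$ is $O(\nu_{\mathbf a}S_{\mathbf a}^2/d)$. The terms with $m\ge2$ obey the same total bound, because $N_m^{-1/2}\lesssim1/d$. The term $m=1$ vanishes unless $\mathbf a$ is live. Thus
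$$\mathbb E_0\|Y_{\mathbf a}\|^2\lesssim\nu_{\mathbf a}S_{\mathbf a}^2\big(d^{-1}+d^{-1/2}\mathbf 1_{\mathbf a\text{ live}}\big),\qquad \mathbb E_0(\theta^\star\cdot Y_{\mathbf a})^2\lesssim\nu_{\mathbf a}S_{\mathbf a}^2/d.$$
Lemma 8 now yields
$$\mathbb E\|\mathcal R\|^2\preceq(\alpha^pd^{-1/2}+d^{-2\delta})v^2,\qquad \mathbb E(\theta^\star\cdot\mathcal R)^2\preceq\alpha^pd^{-1/2}v^2. \tag{16}$$

*The main term $\tilde U$.* Let $U_A$ be the sum of the $U_{\mathbf a}$ with support $A$. Since $\Delta_AU_A(u^0)=U_A(u^0)$, inequality (3) and a change of measure give
$$\mathbb E\|\tilde U-U^0\|^2\le D^J\sum_A\mathbb E\|U_A(u^1)-U_A(u^0)\|^2.$$
Here $u_i^1$ is formed from $v_i$ and a further independent copy of $s_i^0$.

By equivariance of $U_A$, the right side does not depend on $\theta^\star$, so we may take $\theta^\star$ uniform. Replace $u_i^0$ by $u_i^1$ one index at a time. At each step the pair $(u_i^0,u_i^1)$ is rotation invariant and independent of the other arguments, which are independent and uniform. For a function $Y$ of degree at most $L$,
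$$\mathbb E\|Y(u_i^1)-Y(u_i^0)\|^2=2\sum_{\ell\le L}\big(1-\mathbb EQ_\ell(u_i^0\cdot u_i^1)\big)\|\Pi_\ell Y\|_2^2\lesssim\frac{\|Y\|_2^2}d.$$
The last step uses Markov's polynomial inequality $1-Q_\ell(x)\le\ell^2(1-x)$ and the bound $\mathbb E(1-u_i^0\cdot u_i^1)\le2/d$. Summing over steps and supports gives $\mathbb E\|\tilde U-U^0\|^2\preceq v^2/d$.

Rotation invariance gives $\mathbb E(\theta^\star\cdot U^0)^2=v^2/d$. Combine these bounds with (16) and $\alpha^pd^{-1/2}\le d^{-\delta}$. ∎

It remains to bound $\|U^0\|$ from below. Let the $R_i$ be independent, each distributed as the norm of a standard Gaussian vector in $\mathbb R^d$. Set
$$U^g=\sum_{\mathbf a}U_{\mathbf a}(u^0)\prod_{(i,\ell)\in\mathbf a}(R_i/\sqrt d)^\ell.$$
A spherical harmonic of degree $\ell$ is the restriction of a homogeneous polynomial of degree $\ell$. So $U^g$ is a polynomial of degree at most $JL$ in the independent Gaussian vectors $R_iu_i^0$.

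Orthogonality of the $U_{\mathbf a}(u^0)$ gives $\mathbb E\|U^g-U^0\|^2\lesssim v^2/d$. Lemma 3 applied to $\|U^g\|^2$ gives $\|U^g\|\ge v/\log d$ w.h.p. By Lemma 9 we conclude that, w.h.p.,
$$\|U\|\ge\frac v{2\log d},\qquad |\theta^\star\cdot U|\preceq\alpha^{p/2}d^{-1/4}\|U\|.$$
Lemma 7 turns this into (8). This proves Theorem 3 for $p=3$.

### E.5 The Standard Loss

Only (15) with $p=1$ remains. It is a statement about the labels and norms, so it can be included in the conditioning of Section E.1. We show that, w.h.p.,
$$\nu_*\preceq n\tau^2d^{-k/2}\lesssim\sum_i\nu_{i1}.$$
This suffices because each pattern $\{(i,1)\}$ is live.

Let $\eta_y(z)=e^{\tau y\sigma(z)}$. Since $\tau\max_i|y_i|=o(1)$, we have $\lambda_{i\ell}=(1+o(1))\,\eta_{y_i}^{[\ell]}(r_i)$ and $\operatorname{Var}\eta_{y_i}\preceq\tau^2$.

Gaussian convolution is injective on finite signed measures. The definition of $k$ therefore implies $\mathbb E[h_j(z)\mid\sigma(z)]=0$ for $z\sim N(0,1)$ and $1\le j<k$. So the Hermite coefficients of $\eta_y$ of these orders vanish. Given $y_i$, the law of $r_i$ has density $\preceq1$ with respect to its unconditional law. Lemma 6 and Markov's inequality now give the bound on $\nu_*$.

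For the other bound, write $\eta_y^{[1]}=\hat\eta_{y,k}\,h_k^{[1]}+e_y$. The error $e_y$ involves only Hermite orders at least $k+2$. The identity in Lemma 6 then gives, w.h.p.,
$$\sum_ie_{y_i}(r_i)^2\preceq n\tau^2d^{-(k+1)/2}.$$
Also $\hat\eta_{y,k}=\tau y(\hat\sigma_k+o(1))$, where $\hat\sigma_k\ne0$ because the information exponent is $k$.

The quantity $h_k^{[1]}(\|x\|)^2$ is a polynomial in $x$ of degree at most $2k$. By Lemma 6 its mean is $\asymp d^{(1-k)/2}$. By Lemma 3, for a small constant $c>0$, it exceeds $c\,d^{(1-k)/2}$ with probability at least $0.9$. Likewise $|y|\ge c$ with probability at least $0.9$. W.h.p. at least half of the samples have both properties.

The triangle inequality in $\mathbb R^n$ now gives $\sum_i\lambda_{i1}^2\gtrsim n\tau^2d^{(1-k)/2}$. Dividing by $\sqrt d$ gives the bound on $\sum_i\nu_{i1}$, and completes the proof of Theorem 3. ∎
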